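# Exact Fairness with Exponential Weights from Few Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris, Hicks and Mavroudis showed how to turn an implementation of Hedge into an adversarial contextual bandit algorithm with exact statistical parity on every trial and the regret of Exp4. Their meta-algorithm must be told the population, and on each trial it visits every context in the population's support. We remove both requirements. Our meta-algorithm only samples from the population, which may be unknown and may change arbitrarily between trials. Parity stays exact, the regret bound is unchanged, and the number of calls to Hedge no longer depends on the number of contexts. With $T$ trials and fixed numbers of actions and protected characteristics, a trial uses $O(\sqrt T\ln^2T)$ samples and calls in expectation. We prove that $\Omega(\sqrt T)$ samples per trial are necessary, and that $\Omega(\sqrt T)$ calls are necessary even when the populations are known.

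## 1 Introduction

A stochastic classifier, or *policy*, has *statistical parity* if every protected group receives each action with the same probability. Whether a policy has this property depends on how the remaining features, called *contexts*, are distributed within each group. We call this family of distributions the *target*. In applications a target usually has an enormous support, and it is much easier to draw unlabelled individuals from it than to write it down.

We study statistical parity in the adversarial bandit setting. Without fairness constraints, Exp4 (Auer et al., 2002) reduces this setting to Hedge (Freund and Schapire, 1997). Pasteris, Hicks and Mavroudis (2024) gave a reduction, FEW, that has the regret of Exp4 and exact parity on every trial. To our knowledge, their Theorem 4.1 remains the best result for this problem. It needs the target to be revealed, and it calls Hedge on every context in the support. For massive context spaces they assume a hierarchical decomposition and a particular base algorithm. For unknown populations they obtain only empirical or approximate parity.

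We give a meta-algorithm, FEWER (**F**airness with **E**xponential **W**eights by **E**xact **R**esampling), that needs only samples from the target and accepts every base algorithm. The table compares the two results for $N$ contexts and $T$ trials, with the other parameters fixed.

| | Access to target | Parity | Regret | Calls per trial |
|---|---|---|---|---|
| FEW | full description | exact | $O(\sqrt T)$ | $O(N)$ |
| FEWER (Theorem 4.1) | samples | exact | $O(\sqrt T)$ | $O(\sqrt T\ln^2T)$, expected |
| Lower bound, large $N$ (Theorem 4.2) | either | exact | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |

Running FEW on an empirical target does not give this result. First, parity would hold for the sample and not for the population. Second, FEW pays a regret penalty that is linear in the imbalance between groups. With $\sqrt T$ samples the imbalance is known only to within $T^{-1/4}$, and a penalty of that size adds up to $T^{3/4}$. Samples from earlier trials need not help, because the target can change.

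We deal with the second difficulty by correcting the policy along the covariance of the experts. This correction is linear in the imbalance, so Hedge can learn its effect on the loss, and only a quadratic penalty remains. We deal with the first by drawing an action exactly from the corrected policy without ever computing that policy.

Several ingredients are borrowed. From FEW we take the use of one Hedge instance per group and of a penalty that vanishes on fair comparators. The correction is a ridge version of linear calibration from survey sampling (Deville and Särndal, 1992), applied to experts. The sampler is a Bernoulli race (Dughmi et al., 2021) over a randomised telescoping sum (Rhee and Glynn, 2015). Truncating a sample average and repaying the residual also appears in Paes Leme and Niazadeh (2026). Appendix A covers other related work.

## 2 Notation

Let $[m]:=\{1,\dots,m\}$, and let $\Delta_{\mathcal B}$ be the set of probability distributions on a finite set $\mathcal B$. The indicator of a predicate $p$ is $[\![p]\!]$. We write $f(z,\circ)$ for the function $z'\mapsto f(z,z')$. The Euclidean norm of a vector is $|\cdot|$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The two players are called Learner and Nature. Computation is in exact real arithmetic.

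## 3 Fundamental Concepts

The definitions in this section follow Pasteris et al. (2024).

### 3.1 Statistical Parity

The finite sets $\mathcal C$, $\mathcal X$ and $\mathcal A$ contain the $M$ *protected characteristics*, the $N$ *contexts* and the $K$ *actions*. An *instance* is a pair $(c,x)\in\mathcal C\times\mathcal X$. A *target* $\mu$ specifies $\mu(c,\circ)\in\Delta_{\mathcal X}$ for each $c$. A *policy* $\pi$ specifies $\pi(c,x,\circ)\in\Delta_{\mathcal A}$ for each instance. The policy is *fair*, written $\pi\in\mathcal F(\mu)$, if for every action $a$ the quantity
$$\sum_{x\in\mathcal X}\mu(c,x)\pi(c,x,a)$$
does not depend on $c$.

### 3.2 Experts and the Inductive Bias

An *expert* is an element of $\mathcal H:=\mathcal A^{\mathcal X}$, and an *inductive bias* is a distribution $\vartheta\in\Delta_{\mathcal H}$. For a policy $\pi$, let $\mathcal E(\pi)$ be the set of families $\vartheta^*(c,\circ)\in\Delta_{\mathcal H}$, $c\in\mathcal C$, such that
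$$\pi(c,x,a)=\sum_{e\in\mathcal H}[\![e(x)=a]\!]\vartheta^*(c,e)\qquad\text{for all }c,x,a.$$

### 3.3 Hedge

A *base algorithm* with inductive bias $\vartheta$ and learning rate $\hat\eta$ implicitly holds a distribution $\vartheta'\in\Delta_{\mathcal H}$, initially $\vartheta$. It offers two subroutines.

- $\mathrm{Query}(x)$ returns the distribution of $e(x)$ for $e\sim\vartheta'$.
- $\mathrm{Update}(x,\ell)$, for $\ell\in\mathbb R^{\mathcal A}$, multiplies each $\vartheta'(e)$ by $\exp(-\hat\eta\ell(e(x)))$ and normalises.

Observe that $\mathrm{Update}(x,-\ell)$ undoes $\mathrm{Update}(x,\ell)$.

## 4 Main Results

### 4.1 Fair Bandits from Samples

In the *sampled fair bandit problem*, Nature secretly fixes a target $\mu_t$, an instance $(c_t,x_t)$ and a loss function $\ell_t\in[0,1]^{\mathcal A}$ for each $t\in[T]$. These are arbitrary. In particular, $x_t$ need not be drawn from the target. Trial $t$ runs as follows.

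1. For the duration of the trial, Learner may request independent draws from $\mu_t(c,\circ)$ for any $c$.
2. Learner commits to a randomised procedure that maps an instance to an action and halts almost surely. The procedure may request further draws. Let $\pi_t(c,x,a)$ be the probability, given everything that has happened so far, that it returns $a$ on input $(c,x)$.
3. Nature reveals $(c_t,x_t)$, and Learner runs the procedure to obtain $a_t$.
4. Learner observes $\ell_t(a_t)$.

Learner is *fair on every trial* if, with probability one, $\pi_t\in\mathcal F(\mu_t)$ for all $t$. This is parity for the true target, conditional on the whole past. The *regret* against a policy $\tilde\pi$ is
$$R(\tilde\pi):=\mathbb E\sum_{t\in[T]}r_t,\qquad r_t:=\sum_{a\in\mathcal A}\big(\pi_t(c_t,x_t,a)-\tilde\pi(c_t,x_t,a)\big)\ell_t(a).$$

In the problem of Pasteris et al., $\mu_t$ is revealed in step 1. Learner can then make the draws itself, so a solution to our problem also solves theirs.

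**Theorem 4.1.** *Take any $\eta>0$ and any base algorithm with inductive bias $\vartheta$ and learning rate $\hat\eta:=\eta/\sqrt{KT}$. In the sampled fair bandit problem, FEWER is fair on every trial. For all $\tilde\pi\in\bigcap_{t\in[T]}\mathcal F(\mu_t)$ and $\vartheta^*\in\mathcal E(\tilde\pi)$,*
$$R(\tilde\pi)\le\Big(C\eta+\frac{\Phi}{\eta}\Big)\sqrt{KT},\qquad \Phi:=\sum_{c\in\mathcal C}\sum_{e\in\mathcal H}\vartheta^*(c,e)\ln\frac{\vartheta^*(c,e)}{\vartheta(e)},$$
*where $C$ is an absolute constant. Let $L:=\ln(2+M/\hat\eta)$. On each trial, whatever the past, the expected numbers of sampled contexts and of calls to the base algorithm are respectively*
$$O\Big(\frac{M^2KL^2}{\eta}\sqrt{KT}\Big)\qquad\text{and}\qquad O\Big(\frac{M^2K^2L^2}{\eta}\sqrt{KT}\Big).$$
*The remaining expected work is $O(MKL^2/\hat\eta)$ operations on matrices of order $MK$. The space used is that of $M$ instances of the base algorithm, plus $O(M^2K^2L/\hat\eta)$ numbers and contexts.*

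As an example, let $\mathcal X=\{0,1\}^D$, let the targets have full support, and let $\vartheta$ be uniform on a pool of classifiers. FEW makes $M2^D$ queries per trial and needs the probability of every context. FEWER has the same guarantees with a number of calls that does not depend on $D$. Our proofs use $\mathcal X$ only through averages against $\mu_t$. They therefore apply unchanged to any measurable context space when $\vartheta$ is supported on countably many measurable experts.

If a revealed target has small support, FEW may be cheaper. Section 5.4 explains why one can use the cheaper of the two algorithms on each trial.

### 4.2 The Cost of Exact Parity

The next theorem shows that the dependence of the cost on $T$ and $\eta$ is optimal up to the factor $L^2$.

**Theorem 4.2.** *Let $M=K=2$, and let $R_0$ be an integer with $1\le R_0\le T/5000$. Consider Learners that are fair on every trial and have regret at most $R_0$ against every fair comparator with $\Phi=0$.*

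*(a) There is an inductive bias on $N=2$ contexts for which every such Learner for the sampled problem draws, on some input, at least $T/(5000R_0)$ contexts per trial. This holds even if the target is promised to be constant.*

*(b) Let $N=8T^3+2$ and let the targets be revealed. Suppose Learner has these guarantees for every base algorithm, which it accesses only through Query and Update. Then, for some base algorithm and input, it makes at least $T/(5000R_0)$ queries per trial.*

*Both counts are expectations, averaged over the trials.*

For $M=K=2$, taking $\eta$ of order $R_0/\sqrt T$ in Theorem 4.1 gives this regret at cost $O((T/R_0)\ln^2(T/R_0))$. We do not claim that the powers of $M$ and $K$ in the cost are optimal. Our constants are large and have not been optimised.

## 5 The Meta-Algorithm

This section defines FEWER and outlines why it works. Appendix B gives pseudocode, and Appendix C gives the analysis.

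Put $\epsilon:=200\hat\eta$. If $K\epsilon>1$, FEWER plays uniformly at random. This is fair and has regret at most $T<200\eta\sqrt{KT}$. From now on we assume $K\epsilon\le1$.

FEWER keeps one instance of the base algorithm for each $c\in\mathcal C$, with subroutines $\mathrm{Query}[c]$ and $\mathrm{Update}[c]$. Its distribution at the start of trial $t$ is $\vartheta_t(c,\circ)$. We describe a single trial and mostly omit the subscript $t$.

### 5.1 Definitions

Let $J$ be the least positive integer with $2^J\ge36JM/\epsilon^2$, and set
$$n:=\lceil M/\epsilon\rceil,\qquad \tau:=\frac{\epsilon}{2MK},\qquad \kappa:=\sqrt{M/\epsilon},\qquad s_j:=\epsilon2^{J-j}\quad(0\le j\le J).$$
Then $J=O(L)$, and the minimality of $J$ gives
$$36J\kappa^2\le s_0\le72J\kappa^2.\tag{1}$$

Vectors are indexed by $\mathcal C\times\mathcal A$. Let $P$ be the orthogonal projection
$$(Pv)(c,a):=v(c,a)-\frac1M\sum_{c'\in\mathcal C}v(c',a).$$
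For $\psi:\mathcal C\times\mathcal X\times\mathcal A\to\mathbb R$, let $\omega(\psi)(c,a):=\sum_x\mu_t(c,x)\psi(c,x,a)$. A policy $\pi$ is fair exactly when $P\omega(\pi)=0$.

A *team* $\mathbf e=(e_c)_{c\in\mathcal C}$ consists of one expert for each protected characteristic. We write $\mathbb E_\vartheta$ for the average over a team with independent members $e_c\sim\vartheta_t(c,\circ)$. A *row* $z=(z_c)_{c\in\mathcal C}$ consists of independent contexts $z_c\sim\mu_t(c,\circ)$. Define
$$\phi(\mathbf e,z):=P\big([\![e_c(z_c)=a]\!]\big)_{c,a},\qquad g(\mathbf e):=\mathbb E_z\phi(\mathbf e,z),\qquad d(z):=\mathbb E_\vartheta\phi(\mathbf e,z).$$
Note that $|\phi|\le\sqrt M$. The *raw policy* is $\xi(c,x,\circ):=\mathrm{Query}[c](x)$. Its *imbalance*, which Learner does not know, is
$$\bar d:=P\omega(\xi)=\mathbb E_zd(z)=\mathbb E_\vartheta g.$$

### 5.2 The Construction of the Policy

**The pilot.** Draw $n$ rows $z^1,\dots,z^n$ and define
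$$f(\mathbf e)(c,a):=\frac1n\sum_{i\in[n]}[\![e_c(z^i_c)=a]\!],\qquad f_\tau:=\frac1\tau\left(\frac{\exp(\tau f)}{\mathbb E_\vartheta\exp(\tau f)}-1\right),\qquad h:=Pf_\tau,$$
where the formula for $f_\tau$ is applied to each coordinate. We have $\mathbb E_\vartheta h=0$, and $h$ approximates $g-\bar d$. Its exponential form lets us compute
$$B(c,x,a):=\mathbb E_\vartheta\big[[\![e_c(x)=a]\!]\,h\big],\qquad A(z):=\mathbb E_\vartheta\big[\phi(\mathbf e,z)h^\top\big]$$
exactly with the base algorithm (Lemma C.1). Put
$$\hat A:=\frac1n\sum_{i\in[n]}A(z^i),\qquad Q:=\frac{\hat A+\hat A^\top}2+2\epsilon I,\qquad G:=Q^{-1/2},\qquad b(c,x,a):=GB(c,x,a).$$
The matrix $Q$ is always positive definite (Lemma C.2).

**A signed policy.** Define the unknown quantities
$$u:=G\bar d,\qquad W:=\big(Q-\mathbb E_zA(z)\big)G,$$
and let
$$\psi(c,x,a):=\xi(c,x,a)-\langle b(c,x,a),u\rangle-(Wu)(c,a).\tag{2}$$
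The function $\psi$ sums to one over the actions and meets the parity constraints exactly, but it can be negative. We will sample from
$$\pi_t=\frac{\psi+\gamma}{1+K\gamma}\tag{3}$$
for a number $\gamma$ that depends on neither the instance nor the action. This preserves parity. The key estimate will be $\gamma=O(\epsilon+|u|^2+\|W\|^2)$.

**Multilevel draws.** A *level-0 draw* takes two fresh rows $z,z'$ and returns
$$(v_0,V_0):=\big(Gd(z),\,(Q-A(z'))G\big).$$
For $j\in[J]$, a *level-$j$ draw* averages two independent level-$(j-1)$ draws to obtain $(\bar v_j,\bar V_j)$. It returns
$$v_j:=[\![\,|\bar v_j|^2\le s_j]\!]\,\bar v_j,\qquad V_j:=[\![\,\|\bar V_j\|^2\le s_j]\!]\,\bar V_j.$$
Let $F_j:=1$ if at least one of these two tests fails, and $F_j:=0$ otherwise. The number in (3), which is never computed, is
$$\gamma:=8\epsilon+8\sum_{j\in[J]}s_j\,\mathbb EF_j.$$

**The race.** Given an instance $(c,x)$, write $\xi_a$, $b_a$ and $\psi_a$ for the values at $(c,x,a)$. Define
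$$p_a:=\xi_a+8\epsilon,\qquad j_a:=\min\{j\in[J]:8s_j\le p_a\},\qquad \Gamma_a(v,V):=\langle b_a,v\rangle+(Vv)(c,a).$$
The index $j_a$ exists because $s_J=\epsilon$. From a level-$j$ draw we compute
$$D_j(a):=\Gamma_a(\bar v_j,\bar V_j)-\Gamma_a(v_j,V_j),$$
$$w_j(a):=8s_jF_j-[\![j\le j_a]\!]D_j(a)+[\![j=j_a]\!]\Big(\frac{p_a}2-\Gamma_a(v_j,V_j)\Big).$$

For each action $a$ there is a *direct ticket* of weight $p_a/2$. For each $(j,a)\in[J]\times\mathcal A$ there is a ticket of weight $32s_j$. The race repeats the following attempt until an action is returned.

- Choose a ticket with probability proportional to its weight.
- If it is the direct ticket of $a$, return $a$.
- If it is $(j,a)$, make a fresh level-$j$ draw and return $a$ with probability $w_j(a)/(32s_j)$.

This race is the procedure to which Learner commits. A level-$j$ draw uses $2^{j+1}$ rows, while its ticket has weight proportional to $2^{-j}$. Hence every level has the same expected cost.

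### 5.3 The Update

Take $(c,x)=(c_t,x_t)$ in the notation above. Learner does not know $\pi_t$, so the usual importance weights are unavailable. We use the direct tickets instead:
$$\hat\ell(a):=[\![\text{the race ended with the direct ticket of }a]\!]\,\frac{2\ell_t(a)}{p_a}.$$

Let $\hat u$ be the average of $Gd(z)$ over $\lceil4Ks_0\rceil$ fresh rows, and put
$$y:=\frac{80K\,\hat u}{\max\{1,\sqrt K|\hat u|\}},\qquad \lambda:=y-\sum_{a\in\mathcal A}\hat\ell(a)b_a,\qquad \nu:=PG\lambda.$$
The vector $y$ penalises imbalance and pays for $\gamma$. The other term of $\lambda$ charges the experts for the loss caused by the linear correction in (2).

Finally, draw $n$ fresh rows $\tilde z^1,\dots,\tilde z^n$. Run $\mathrm{Update}[c_t](x_t,\hat\ell)$, and run $\mathrm{Update}[c](\tilde z^i_c,\nu(c,\circ)/n)$ for all $c\in\mathcal C$ and $i\in[n]$.

### 5.4 Results

We may assume $\Phi<\infty$. Let
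$$\Phi_t:=\sum_{c\in\mathcal C}\sum_{e\in\mathcal H}\vartheta^*(c,e)\ln\frac{\vartheta^*(c,e)}{\vartheta_t(c,e)}.$$
Appendix C shows that, for an absolute constant $C$,
$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\vartheta_t]\ge\hat\eta\,\mathbb E[r_t\mid\vartheta_t]-C\hat\eta^2K.\tag{4}$$
Since $\Phi_1=\Phi$ and $\Phi_{T+1}\ge0$, summing over $t$ gives $R(\tilde\pi)\le\Phi/\hat\eta+C\hat\eta KT$. This is the regret bound of Theorem 4.1.

Pasteris et al. (2024, Section 5.3) establish (4) with $C=8$ for a trial of FEW, provided $\hat\eta\le1/K$. The two algorithms carry the same state between trials. On any trial whose target is revealed, either one may therefore be used without affecting the bound.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Y. Bechavod, K. Ligett, A. Roth, B. Waggoner and Z. S. Wu. Equal opportunity in online classification with partial feedback. *NeurIPS*, 2019.
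- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- E. Chzhen, C. Giraud and G. Stoltz. A unified approach to fair online learning via Blackwell approachability. arXiv:2106.12242, 2021.
- E. Chzhen, M. Hebiri and G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.
- E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. arXiv:2007.14265, 2020.
- J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 1992.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *J. ACM*, 2021.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.
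- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- S. Hutchinson, T. Chen and M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786, 2024.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.
- S. Pasteris, C. Hicks and V. Mavroudis. Fairness with exponential weights. arXiv:2411.04295, 2024.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Y. Seldin and G. Lugosi. A lower bound for multi-armed bandits with expert advice. *EWRL*, 2016.
- G. Xue, F. Wang, F. Jiang, Z. Zhao and Y. Yu. Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979, 2026.

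## A Additional Related Work

The worst-case regret of FEW leaves little room for improvement. When $M=1$ fairness is vacuous, and a pool of $m$ experts already forces regret $\Omega(\sqrt{KT\ln m/\ln K})$ (Seldin and Lugosi, 2016). Chase et al. (2025) give the sharp rate against adaptive adversaries.

Chzhen and Schreuder (2020) obtain exact parity from unlabelled samples in batch regression, with probabilities taken over those samples as well. Chzhen et al. (2025) post-process multi-class classifiers under constraints using unlabelled data. In online learning, Chzhen et al. (2021) treat parity under an unknown distribution as a long-run objective. Bechavod et al. (2019) approximately equalise error rates on i.i.d. data, and Xue et al. (2026) study Lipschitz fairness in linear contextual bandits. Hutchinson et al. (2024) learn under unknown static linear constraints. None of these works gives exact parity on every trial of an adversarial bandit problem.

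Exact sampling from a function of unknown probabilities is the subject of Bernoulli factories (Keane and O'Brien, 1994). Huber (2016) showed that the expected cost of a linear factory scales as the inverse of its slack, which is the scalar analogue of our trade-off. Dughmi et al. (2021) used factories to make incentive constraints hold exactly.

## B Pseudocode

On trial $t$, FEWER performs the following steps. Rows are drawn and processed in batches of $n$, as in Lemma C.1, and each is used once.

1. Draw the $n$ pilot rows. Compute $Q$ and $G$.
2. Receive $(c_t,x_t)$. Compute $\xi_a$, $b_a$, $p_a$ and $j_a$ for all $a$.
3. Run the race and play the action $a_t$ that it returns.
4. Receive $\ell_t(a_t)$ and form $\hat\ell$.
5. Compute $\hat u$ from $\lceil4Ks_0\rceil$ fresh rows. Form $y$, $\lambda$ and $\nu$.
6. Run $\mathrm{Update}[c_t](x_t,\hat\ell)$.
7. For each of $n$ fresh rows $\tilde z$ and each $c$, run $\mathrm{Update}[c](\tilde z_c,\nu(c,\circ)/n)$.

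## C Analysis

This appendix proves Theorem 4.1 from a sequence of lemmas, whose proofs are in Appendix E. Fix a trial. Unless we say otherwise, $\mathbb E$ is conditional on the earlier trials and on the pilot.

### C.1 The Pilot

We first check that the algorithm can be implemented.

**Lemma C.1.** *For any $n$ rows, all the values $d(z)$ and $A(z)$ can be computed with $O(MKn)$ calls, leaving the distributions $\vartheta_t(c,\circ)$ unchanged. The same holds for $\xi(c,x,\circ)$ and $B(c,x,\circ)$ at a given instance.*

Define $\Sigma:=\mathbb E_\vartheta[hh^\top]$, and measure the error of the pilot by $\zeta:=(\mathbb E_\vartheta|g-\bar d-h|^2)^{1/2}$.

**Lemma C.2.** *The expectation of $\zeta^2$ over the pilot is at most $3\epsilon$. For every pilot the following hold.*

*(i) $\epsilon I\preceq Q-\Sigma\preceq3\epsilon I$. Hence $\|G\|\le\epsilon^{-1/2}$ and $G\Sigma G\preceq I$.*

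*(ii) $|b(c,x,a)|^2\le\xi(c,x,a)$ and $\|A(z)G\|_F\le\sqrt M$.*

*(iii) $\|W\|\le3\sqrt\epsilon+\zeta$.*

### C.2 Computing the Policy

The next four lemmas hold for every pilot, however inaccurate. Together they give exact parity.

**Lemma C.3.** *We have $P\omega(\psi)=0$, and $\sum_a\psi(c,x,a)=1$ for every instance.*

**Lemma C.4.** *We have $|v_j|^2,\|V_j\|^2\le s_j$ for $0\le j\le J$, and $|\bar v_j|^2,\|\bar V_j\|^2\le2s_j$ for $j\in[J]$. If $\Gamma(v,V)$ is affine in each argument separately and $k\in[J]$, then*
$$\Gamma(u,W)=\mathbb E\,\Gamma(v_k,V_k)+\sum_{j\in[k]}\mathbb E\big[\Gamma(\bar v_j,\bar V_j)-\Gamma(v_j,V_j)\big].$$

**Lemma C.5.** *For every instance and action, $0\le w_j(a)\le32s_j$ for all $j\in[J]$, and*
$$\frac{p_a}2+\sum_{j\in[J]}\mathbb E\,w_j(a)=\psi_a+\gamma.$$

Write $q:=1/(1+K\gamma)$.

**Lemma C.6.** *The race halts almost surely and uses at most $64KJs_0$ rows in expectation. Its policy is $\pi_t=q(\psi+\gamma)$, which lies in $\mathcal F(\mu_t)$. It ends with the direct ticket of $a$ with probability $qp_a/2$.*

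We also need to know that $\gamma$ is small.

**Lemma C.7.** *We have $4|Wu|\le\gamma\le16\epsilon+64|u|^2+64\|W\|^2$.*

### C.3 Hedge Update

The update multiplies $\vartheta_t(c,e)$ by $\exp(-\hat\eta\Lambda_c(e))$ and normalises, where
$$\Lambda_c(e):=[\![c=c_t]\!]\,\hat\ell(e(x_t))+\frac1n\sum_{i\in[n]}\nu(c,e(\tilde z^i_c)).$$
Put $\tilde g(\mathbf e):=\frac1n\sum_i\phi(\mathbf e,\tilde z^i)$. Since $P$ is symmetric,
$$\Lambda(\mathbf e):=\sum_{c\in\mathcal C}\Lambda_c(e_c)=\hat\ell(e_{c_t}(x_t))+\langle G\lambda,\tilde g(\mathbf e)\rangle.\tag{5}$$
Write $\mathbb E_*$ for the average over a team with independent members $e_c\sim\vartheta^*(c,\circ)$.

**Lemma C.8.** $\mathbb E\langle y,u\rangle\ge\min\{80K|u|^2,10\}-5K\epsilon$.

Lemmas C.6 to C.8 show that $\Lambda$ accounts for the regret of the trial.

**Lemma C.9.** $\mathbb E[\mathbb E_\vartheta\Lambda-\mathbb E_*\Lambda]\ge r_t-25K\epsilon-80K\|W\|^2$.

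Although $\nu$ can be large, the variance of $\Lambda$ over the experts is small.

**Lemma C.10.** *For an absolute constant $C_1$, we have $\mathbb E[\mathrm{Var}_\vartheta\Lambda]\le C_1K(1+\zeta^2/\epsilon)$.*

**Lemma C.11.** $\Phi_t-\Phi_{t+1}\ge\hat\eta(\mathbb E_\vartheta\Lambda-\mathbb E_*\Lambda)-\hat\eta^2\mathrm{Var}_\vartheta\Lambda$.

### C.4 Regret Bound and Complexity

Fairness on every trial is part of Lemma C.6.

For the regret, combine Lemmas C.9 to C.11 with $\|W\|^2\le18\epsilon+2\zeta^2$ and $\epsilon=200\hat\eta$. This gives, for an absolute constant $C_2$,
$$\mathbb E[\Phi_t-\Phi_{t+1}]\ge\hat\eta r_t-C_2\hat\eta^2K(1+\zeta^2/\epsilon).$$
Averaging over the pilot with Lemma C.2 gives (4), and hence the regret bound.

For the cost, the pilot and the final update use $n$ rows each, and $\hat u$ uses $\lceil4Ks_0\rceil$. The race uses at most $64KJs_0$ in expectation. Fewer than $n$ rows of the last batch go unused. By (1), the expected total is $O(MKJ^2/\epsilon)$ rows.

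A row consists of $M$ contexts. It accounts for $O(MK)$ calls by Lemma C.1, and for $O(1)$ matrix operations. A batch occupies $O(nMK^2)$ numbers and contexts, and a multilevel draw evaluated depth first stores $O(J)$ matrices. This completes the proof of Theorem 4.1. ∎

## D Analysis of the Cost of Exact Parity

We prove Theorem 4.2 by a change of measure. Let $\mathcal C=\{1,2\}$ and $\mathcal A=\{0,1\}$. Put $\alpha:=3R_0/T$ and $\delta:=8\alpha\le1/8$.

The inductive bias is a point mass on an expert $e$. Independently for each $t$, Nature takes $c_t$ uniform and $x_t\sim\mu_t(c_t,\circ)$, and sets $\ell_t(a):=[\![a\ne e(x_t)]\!]$. Call a unit loss a *mistake*. It suffices to bound the expected cost under a random input, since some fixed input then costs at least as much.

**The experiments.** We define a null experiment $\mathbb P$ and, for a given trial $t$, an alternative $\mathbb P'$.

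For (a), let $\mathcal X=\{0,1\}$ and $e(x)=x$. Under $\mathbb P$ all targets are uniform. Under $\mathbb P'$ the earlier trials are unchanged, but $\mu_t(1,1)=1/2+\delta$.

Learner is fair on trial $t$ under $\mathbb P'$ even if it was promised a constant target. Indeed, it sees finitely many contexts before trial $t$, and every finite sequence of contexts has positive probability under the perturbed target. So the law of its history under $\mathbb P$ is absolutely continuous with respect to the law under the constant perturbed target, for which it is almost surely fair.

For (b), split $\mathcal X$ into $T$ blocks of size $m:=8T^2$ and two further contexts. On these two contexts $e$ takes the values $0$ and $1$, and every $\mu_s(2,\circ)$ is uniform on them. Let $\mu_s(1,\circ)$ be uniform on block $s$. Under $\mathbb P$, independently for each block, $e$ equals $1$ on a uniformly random subset of size $m/2$. Under $\mathbb P'$ the subset in block $t$ has size $(1/2+\delta)m$ instead, which is an integer.

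**Mistakes.** Under $\mathbb P$, the policy that follows $e$ is fair, has $\Phi=0$ and has no loss. So Learner makes at most $R_0$ mistakes in expectation. At least half of the trials therefore have mistake probability at most $2R_0/T$. Let $t$ be one of them.

Under $\mathbb P'$, the probability that $e(x_t)=1$ differs by $\delta$ between the two groups. By fairness, the probability that $a_t=1$ is the same in both. The mistake probabilities of the two groups thus sum to at least $\delta$, so trial $t$ is a mistake with probability at least $\delta/2=4\alpha$.

**Information.** In (a), an *observation* is a context drawn from $\mu_t(1,\circ)$ on trial $t$ before $a_t$ is chosen, including $x_t$ if $c_t=1$. In (b), it is a new value of $e$ on block $t$ revealed by a query at any time before $a_t$ is chosen. In (b) we also reveal $e(x_t)$ at the end, which adds at most one observation. Let $S_t$ be the expected number of observations under $\mathbb P$. We claim that
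$$S_t\ge\frac{T}{1344R_0}.\tag{6}$$
We may assume $S_t\le T$.

Consider the transcript up to this point, including Learner's coins. In (b), cut it short if it reaches $m/8=T^2$ observations. Let $E$ be the event that it is cut short or that trial $t$ is a mistake. The transcript determines $E$. By the bounds above and Markov's inequality,
$$\mathbb P(E)\le\frac{2R_0}T+\frac1T\le\alpha,\qquad\mathbb P'(E)\ge4\alpha.$$

Only the observations have different conditional laws in the two experiments. In (a) these are Bernoulli with means $1/2$ and $1/2+\delta$. In (b), after $k<m/8$ observations of which $i$ were ones, the null mean is $(m/2-i)/(m-k)\in[3/7,4/7]$. The alternative mean exceeds it by at most $8\delta/7\le1/7$.

The binary relative entropy satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, so each observation contributes at most $7\delta^2$. The chain rule and the data processing inequality give
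$$7\delta^2S_t\ge\mathrm{kl}(\alpha,4\alpha)\ge(3-\ln4)\alpha\ge\alpha.$$
Hence $S_t\ge1/(448\alpha)$, which is (6).

All but at most one of the observations cost Learner a draw on trial $t$ in (a), or a query to block $t$ in (b). These costs are disjoint for different $t$. For at least half of the trials, $S_t-1\ge T/(2500R_0)$. The theorem follows. ∎

## E Proofs

We will use one concentration bound. If $\bar Y$ is the average of $m$ i.i.d. vectors of Euclidean norm at most $\kappa$, then
$$\mathbb P\Big[|\bar Y-\mathbb E\bar Y|>3\kappa\sqrt{J/m}\Big]\le \exp(-2J).\tag{7}$$
Indeed, $|\bar Y-\mathbb E\bar Y|$ has mean at most $\kappa/\sqrt m$, and replacing one vector changes it by at most $2\kappa/m$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $\theta$ with probability at most $\exp(-m\theta^2/(2\kappa^2))$. Take $\theta=2\kappa\sqrt{J/m}$.

### E.1 Lemma C.1

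Fix $c$ and $a'$. Run $\mathrm{Update}[c]$ at each pilot context $z^i_c$ with the loss $a\mapsto-\tau[\![a=a']\!]/(n\hat\eta)$. This reweights $\vartheta_t(c,\circ)$ in proportion to $\exp(\tau f(\mathbf e)(c,a'))$, which depends only on $e_c$. Let $\xi^{a'}(c,x,\circ)$ be the answer to $\mathrm{Query}[c](x)$ in this state. Then
$$\mathbb E_\vartheta\big[[\![e_c(x)=a]\!]\,f_\tau(\mathbf e)(c,a')\big]=\frac{\xi^{a'}(c,x,a)-\xi(c,x,a)}\tau.$$
For a coordinate $(c',a')$ with $c'\ne c$, the corresponding average is zero, because $f_\tau(\mathbf e)(c',a')$ has mean zero and is independent of $e_c$. Applying $P$ to the vector of these averages gives $B(c,x,a)$.

Next, $d(z)=P(\xi(c,z_c,a))_{c,a}$, and $A(z)$ is $P$ times the matrix whose row $(c,a)$ is $B(c,z_c,a)^\top$. For each pair $(c,a')$ we make $n$ updates, at most $n$ queries, and $n$ updates that undo the first ones. At most $Mn$ further queries give $\xi$. ∎

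### E.2 Lemma C.2

Let $X\in[0,1]$ be a coordinate of $f$. For $0\le\theta\le\tau\le1/2$, let $\chi(\theta):=\exp(\theta X)/\mathbb E_\vartheta\exp(\theta X)$. Let $m_\theta$ and $\sigma_\theta^2$ be the mean and variance of $X$ under the density $\chi(\theta)$. Then
$$\chi'=\chi\cdot(X-m_\theta),\qquad \chi''=\chi\cdot\big((X-m_\theta)^2-\sigma_\theta^2\big),$$
so $|\chi''|\le\chi\le\exp(1/2)\le2$. By Taylor's theorem, each coordinate of $f_\tau$ is within $\tau$ of the same coordinate of $\bar f:=f-\mathbb E_\vartheta f$. Hence
$$|h-P\bar f|\le\tau\sqrt{MK},\qquad|h|\le2\sqrt{MK}.\tag{8}$$

Write $g-\bar d-h=(g-\bar d-P\bar f)+(P\bar f-h)$. The first bracket is $g-Pf$ centred under $\mathbb E_\vartheta$, and centring does not increase the second moment. For each team, $Pf$ is an average of $n$ i.i.d. vectors with mean $g$ and norm at most $\sqrt M$. The expectation of $\zeta^2$ over the pilot is therefore at most $2M/n+2\tau^2MK\le3\epsilon$.

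(i) Since $\mathbb E_\vartheta h=0$, we have $\hat A=\mathbb E_\vartheta[P\bar f\,h^\top]$. By (8), $\|\hat A-\Sigma\|\le2\tau MK=\epsilon$. The symmetric part of $\hat A$ obeys the same bound, and (i) follows.

(ii) Let $U$ be a scalar function of the team and let $v$ be a unit vector. By Cauchy–Schwarz and (i),
$$\big(\mathbb E_\vartheta[U\langle Gh,v\rangle]\big)^2\le\mathbb E_\vartheta[U^2]\;v^\top G\Sigma Gv\le\mathbb E_\vartheta[U^2].$$
Applying this to each coordinate of a vector-valued $U$ gives
$$\big\|\mathbb E_\vartheta[Uh^\top]G\big\|_F^2\le\mathbb E_\vartheta|U|^2.\tag{9}$$
Take $U=[\![e_c(x)=a]\!]$ for the first claim and $U=\phi(\mathbf e,z)$ for the second.

(iii) We have $\mathbb E_zA(z)=\mathbb E_\vartheta[(g-\bar d)h^\top]$, so
$$W=(Q-\Sigma)G-\mathbb E_\vartheta[(g-\bar d-h)h^\top]G.$$
The first term has norm at most $3\sqrt\epsilon$ by (i). The second has norm at most $\zeta$ by (9). ∎

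### E.3 Lemma C.3

Let $\bar A:=\mathbb E_zA(z)=\mathbb E_\vartheta[gh^\top]$. Since $QGu=\bar d$,
$$Wu=\bar d-\bar AGu=\mathbb E_\vartheta\big[(1-\langle h,Gu\rangle)\,g\big].$$
Every $g(\mathbf e)$ is fixed by $P$ and satisfies $\sum_ag(\mathbf e)(c,a)=0$ for each $c$. So $Wu$ has both properties too. Also $\sum_ab(c,x,a)=G\,\mathbb E_\vartheta h=0$. Summing (2) over $a$ therefore gives one.

Next, $\langle b(c,x,a),u\rangle=\mathbb E_\vartheta\big[[\![e_c(x)=a]\!]\langle h,Gu\rangle\big]$. Applying $P\omega$ to this function gives $\bar AGu$. Hence $P\omega(\psi)=\bar d-\bar AGu-Wu=0$. ∎

### E.4 Lemma C.4

We have $|v_0|\le\|G\|\sqrt M\le\kappa$. By Lemma C.2(i), (8) and $K\epsilon\le1$,
$$\|QG\|^2=\|Q\|\le4MK+3\epsilon\le7\kappa^2.$$
With Lemma C.2(ii) this gives $\|V_0\|\le4\kappa$. The bounds at level 0 now follow from (1). At higher levels the tests enforce the bounds on $v_j$ and $V_j$. The bounds on the averages follow from $s_{j-1}=2s_j$.

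The vector part and the matrix part of a draw use disjoint rows and are tested separately, so they are independent. As $\Gamma$ is affine in each argument, $\mathbb E\,\Gamma(v_0,V_0)=\Gamma(u,W)$ and
$$\mathbb E\,\Gamma(\bar v_j,\bar V_j)=\Gamma(\mathbb Ev_{j-1},\mathbb EV_{j-1})=\mathbb E\,\Gamma(v_{j-1},V_{j-1}).$$
The sum in the lemma therefore telescopes. ∎

### E.5 Lemma C.5

For $j>j_a$ we have $w_j(a)=8s_jF_j$, which is in range.

Let $j\le j_a$. Then $p_a<8s_{j-1}=16s_j$. For $j\ge2$ this is the minimality of $j_a$, and for $j=1$ it holds because $p_a\le9$ and $s_0\ge36$. By Lemma C.2, $|b_a|\le\sqrt{p_a}$.

If $F_j=0$ then $D_j(a)=0$. If $F_j=1$ then $V_jv_j=0$ and $\bar v_j-v_j\in\{0,\bar v_j\}$, so Lemma C.4 gives
$$|D_j(a)|\le\sqrt{2p_as_j}+2s_j\le(\sqrt{32}+2)s_j\le8s_j.$$
In both cases $8s_jF_j-D_j(a)\in[0,16s_j]$.

When $j=j_a$ we also have $s_j\le p_a/8$, so
$$|\Gamma_a(v_j,V_j)|\le\sqrt{p_as_j}+s_j\le p_a/2.$$
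The last term of $w_j(a)$ thus lies in $[0,p_a]\subseteq[0,16s_j]$. This proves $0\le w_j(a)\le32s_j$.

Finally, Lemma C.4 with $\Gamma=\Gamma_a$ and $k=j_a$ gives
$$\frac{p_a}2+\sum_j\mathbb E\,w_j(a)=p_a+8\sum_js_j\mathbb EF_j-\Gamma_a(u,W)=\psi_a+\gamma.\qquad∎$$

### E.6 Lemma C.6

Let $Z$ be the total weight of the tickets. By Lemma C.5, the acceptance probabilities lie in $[0,1]$, and an attempt returns $a$ with probability $(\psi_a+\gamma)/Z$. By Lemma C.3, it returns some action with probability $1/(qZ)$.

The attempts are i.i.d., so their expected number is $qZ\le Z$. The output is $a$ with probability $q(\psi_a+\gamma)$, and the final ticket is the direct ticket of $a$ with probability $qp_a/2$.

The law of a multilevel draw does not involve the instance, so neither does $\gamma$. Since $P$ annihilates constant vectors, $P\omega(\pi_t)=qP\omega(\psi)=0$.

An attempt uses $K\sum_j32s_j2^{j+1}/Z=64KJs_0/Z$ rows in expectation. Wald's identity gives the bound on the total. ∎

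### E.7 Lemma C.7

Apply Lemma C.4 to $\Gamma(v,V)=Vv$ with $k=J$. This gives
$$|Wu|\le\epsilon+2\sum_js_j\mathbb EF_j\le\gamma/4.$$

For the upper bound, let $\beta:=\max\{|u|,\|W\|\}$. The $s_j$ are geometric with ratio $1/2$, so the levels with $s_j<4\beta^2$ contribute at most $8\beta^2$ to $\sum_js_j\mathbb EF_j$.

Now suppose $s_j\ge4\beta^2$. View a level-$j$ draw as a binary tree whose leaves are level-0 draws. At an internal node of level $i$, consider the untruncated averages of the $2^i$ vectors and of the $2^i$ matrices at the leaves below it. Apply (7) to the vectors $Gd(z)$, and in the Frobenius norm to the matrices $A(z')G$. By (1), $3\kappa\sqrt{J/2^i}\le\sqrt{s_i}/2$.

There are fewer than $2^j$ internal nodes. So with probability at least $1-2^{j+1}\exp(-2J)$, at every internal node the two averages are within $\sqrt{s_i}/2$ of $u$ and $W$. Since $\beta\le\sqrt{s_i}/2$, both then have norm at most $\sqrt{s_i}$. By induction from the leaves, no test in the tree fails.

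Hence $s_j\mathbb EF_j\le2\epsilon\,2^J\exp(-2J)\le2\epsilon\,2^{-J}$. These levels contribute at most $2J2^{-J}\epsilon\le\epsilon$ in total. Therefore $\gamma\le16\epsilon+64\beta^2$. ∎

### E.8 Lemma C.8

Let $\rho:=1/\sqrt K$ and $y':=y/(80K)$, so that $y'$ is the projection of $\hat u$ onto the ball of radius $\rho$. The vectors $u$, $\hat u$, $y'$ and $\hat u-y'$ all have norm at most $\kappa$.

Let $E$ be the event $|\hat u-u|\le\rho/4$. By (1) and (7), it fails with probability at most $\delta:=\exp(-2J)$. The choice of $J$ gives $\delta\kappa^2\le\epsilon/36$.

Suppose $|u|\le\rho/2$. Then $y'=\hat u$ on $E$. Since $\mathbb E\hat u=u$,
$$\mathbb E\langle y',u\rangle\ge|u|^2-\delta\kappa^2.$$

Suppose instead that $|u|>\rho/2$. On $E$ we have $\langle\hat u,u\rangle\ge|u|^2/2$ and $|\hat u|\le3|u|/2$, so
$$\langle y',u\rangle\ge\min\{|u|^2/2,\;\rho|u|/3\}\ge\rho^2/8.$$
Off $E$ the inner product is at least $-\kappa^2$. As $\rho\le\kappa$, we obtain $\mathbb E\langle y',u\rangle\ge\rho^2/8-2\delta\kappa^2$.

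Multiplying by $80K$ gives the claim in both cases. ∎

### E.9 Lemma C.9

Write $\tilde\pi_a:=\tilde\pi(c_t,x_t,a)$ and
$$X:=q\sum_{a\in\mathcal A}\ell_t(a)\big(\xi_a-\langle b_a,u\rangle-\tilde\pi_a\big).$$
By Lemmas C.6 and C.7, $\pi_t(c_t,x_t,a)\le q(\xi_a-\langle b_a,u\rangle+5\gamma/4)$. Also $\tilde\pi_a\ge q\tilde\pi_a$ and $qK\gamma\le\min\{1,K\gamma\}$. Using the upper bound of Lemma C.7,
$$r_t\le X+\tfrac54\min\{1,K\gamma\}\le X+\min\{80K|u|^2,\tfrac54\}+20K\epsilon+80K\|W\|^2.\tag{10}$$

By Lemma C.6, $\mathbb E\hat\ell=q\ell_t$. The rows that define $\tilde g$ are independent of $\lambda$, and $\mathbb E\tilde g=g$. Moreover $\mathbb E_\vartheta g=\bar d$, while $\mathbb E_*g=P\omega(\tilde\pi)=0$ because $\tilde\pi$ is fair. So (5) gives
$$\mathbb E[\mathbb E_\vartheta\Lambda-\mathbb E_*\Lambda]=q\sum_a\ell_t(a)(\xi_a-\tilde\pi_a)+\langle\mathbb E\lambda,u\rangle=X+\mathbb E\langle y,u\rangle.$$
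Combine this with (10) and Lemma C.8. ∎

### E.10 Lemma C.10

Let $\sigma:=\sum_a\xi_a\hat\ell(a)^2$. By Lemma C.6,
$$\mathbb E\sigma\le\sum_a\xi_a\cdot\frac{qp_a}2\cdot\frac4{p_a^2}\le2K.$$
At most one $\hat\ell(a)$ is non-zero, $|b_a|^2\le\xi_a$, and $|y|\le80\sqrt K$. Hence $|\lambda|^2\le12800K+2\sigma$, and $\mathbb E|\lambda|^2\le12804K$.

By (5),
$$\Lambda-\langle G\lambda,\bar d\rangle=\hat\ell(e_{c_t}(x_t))+\langle G\lambda,h\rangle+\langle G\lambda,g-\bar d-h\rangle+\langle G\lambda,\tilde g-g\rangle.$$
We bound the second moment of each term under $\mathbb E_\vartheta$, using Lemma C.2(i).

- For the first term it equals $\sigma$.
- For the second it equals $\lambda^\top G\Sigma G\lambda\le|\lambda|^2$.
- For the third it is at most $|\lambda|^2\zeta^2/\epsilon$.
- For the fourth, its expectation over the rows $\tilde z^i$ is at most $(|\lambda|^2/\epsilon)(M/n)\le|\lambda|^2$.

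The quantity $\langle G\lambda,\bar d\rangle$ does not depend on the team. Therefore
$$\mathbb E[\mathrm{Var}_\vartheta\Lambda]\le4\Big(\mathbb E\sigma+(2+\zeta^2/\epsilon)\,\mathbb E|\lambda|^2\Big),$$
which proves the lemma. ∎

### E.11 Lemma C.11

Since $p_a\ge8\epsilon$, we have $\hat\ell(a)\le1/(4\epsilon)$ and $|\hat\ell(a)b_a|\le2/\sqrt{p_a}\le1/\sqrt\epsilon$. Also $|y|\le80\sqrt K\le80/\sqrt\epsilon$. Hence $|\nu|\le81/\epsilon$ and $|\Lambda_c|\le82/\epsilon$. As $\epsilon=200\hat\eta$, it follows that
$$\hat\eta\,|\Lambda_c-\mathbb E_\vartheta\Lambda_c|\le1.$$

We have $\exp(-\theta)\le1-\theta+\theta^2$ for $|\theta|\le1$, and $\ln(1+\theta)\le\theta$ for $\theta\ge0$. These give
$$\ln\mathbb E_\vartheta\exp(-\hat\eta\Lambda_c)\le-\hat\eta\,\mathbb E_\vartheta\Lambda_c+\hat\eta^2\mathrm{Var}_\vartheta\Lambda_c.$$
By the form of the update,
$$\Phi_t-\Phi_{t+1}=\sum_{c\in\mathcal C}\Big(-\hat\eta\,\mathbb E_*\Lambda_c-\ln\mathbb E_\vartheta\exp(-\hat\eta\Lambda_c)\Big).$$
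The members of a team are independent, so $\sum_c\mathrm{Var}_\vartheta\Lambda_c=\mathrm{Var}_\vartheta\Lambda$. Combining the last two displays completes the proof. ∎
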